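# A Bound for Arbitrary DOA Estimators in MIMO Radar with Unknown Multipath, and Its Attainability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multipath limits the direction-of-arrival (DOA) accuracy of automotive multiple-input multiple-output (MIMO) radar. The misspecified Cramér-Rao bound (MCRB) describes this loss by a variance term and a bias floor, but it applies only to a restricted class of estimators. In this paper, a closed-form bound is derived for every estimator, at any signal-to-noise ratio (SNR), in white Gaussian noise. It bounds the largest mean-squared error (MSE) over a scene, its mirror image, and their shifts. For closely spaced paths whose mirror image is hidden by the noise, it is asymptotically equal to the MCRB. Attainability is then studied for $L$ unknown single-bounce reflectors of bounded strength that cannot cancel the direct path. With $L+2$ equispaced receivers, two transmitters, and a sector free of grating lobes, the minimax MSE has exact order $\mathrm{SNR}^{-1/(L+2)}$ and is achieved by a one-dimensional search. For one reflector and symmetric arrays, the new bound gives the exact high-SNR minimax constant.

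## I. Introduction

An automotive radar works close to roads, guardrails and other flat surfaces. Their reflections often share a range-Doppler cell with the direct echo, and they displace the estimated DOA. A designer needs to know how much of this error is caused by the estimator and how much is unavoidable.

Levy-Israel, Bilik and Tabrikian [1] studied a MIMO radar with one reflector that the estimator ignores. They applied the MCRB [2]–[4] and obtained the sum of a variance term and a squared bias that persists at high SNR. Their bound concerns estimators that share the asymptotic bias of the misspecified maximum-likelihood estimator. Khatib, Harel, Tabrikian and Routtenberg [5] recently showed that even this unbiasedness is insufficient for the MCRB, and they identified the narrower class for which it holds. Rosenthal and Tabrikian [6] proposed a misspecified Barankin-type bound for the large-error region. These results leave open what an unrestricted estimator can achieve in unknown multipath.

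Algorithms that estimate the indirect paths were developed by Zheng et al. [7]. Sharp limits are known for the related problem of super-resolution: a cluster of $p$ free sources is resolvable down to a separation of order $\sigma^{1/(2p-1)}$ at noise level $\sigma$ [8], [9]. Treating the target and $L$ reflectors as free sources thus gives the scale $\sigma^{1/(2L+1)}$. This ignores that every single-bounce path either departs toward the target or arrives from it.

This work makes three contributions.

1. The restriction on the estimator in [1] is removed. Theorem 1 holds for all estimators, arrays, noise levels and numbers of reflectors. Its price is a maximum over an explicit family of scenes. Corollary 1 gives a regime in which it recovers the full MCRB.
2. Under the array and no-cancellation conditions of Section II, the minimax root-MSE is shown to have exact order $\sigma^{1/(L+2)}$ (Theorem 2). Thus the MCRB floor can be removed, and for $L\ge2$ the scale is smaller than that of free sources.
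3. For the one-reflector model of [1], under the same conditions, a single estimator attains the bias term of the new bound uniformly at high SNR. For symmetric arrays this yields the exact minimax constant (Theorem 3).

The proofs use several classical ideas: the van Trees inequality with an additional test function [10], [11], two-point bounds [12], the minimum MSE of a binary Gaussian channel [13], and Prony's annihilating polynomials. Grouping nearby paths by scale follows an idea from mixture estimation [14].

The symbols $(\cdot)^*$ and $\mathbb E$ denote conjugation and expectation. We write $f\lesssim g$ for $f\le Cg$, and $f\asymp g$ when both directions hold. Constants depend only on the arrays and on the scene class.

Section II formulates the problem. Section III presents the bounds, and Section IV evaluates an example. Sections V and VI contain the discussion and conclusion. The proofs are in the appendices.

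## II. Problem Formulation

Let $x$ range over the $M_r$ receive positions and $y$ over the $M_t$ transmit positions, each multiplied by the wavenumber. As in [1], both arrays are centered at the origin, the waveforms are orthogonal, and all paths lie in one range-Doppler cell. The matched-filter output of this cell is an $M_r\times M_t$ matrix, which we treat as a function of $(x,y)$. Products are entrywise. Define

$$z=x+y,\qquad \langle f,g\rangle=\frac1{M_rM_t}\sum_{x,y}f^*g,\qquad E_z=\|z\|^2 .$$

The data are $Y=S+W$, where $W$ is white circular Gaussian noise with $\langle f,W\rangle\sim\mathcal{CN}(0,\sigma^2\|f\|^2)$, and

$$S=\alpha\Big[e^{jzu}+\sum_{l=1}^L\gamma_l\big(e^{j(xv_l+yu)}+e^{j(xu+yv_l)}\big)\Big].\tag{1}$$

Here $u=\sin\theta$ is the target direction, $v_l=\sin\psi_l$ are the reflector directions, and $\gamma_l\in\mathbb C$ are the relative path coefficients. The integrated SNR is $|\alpha|^2/\sigma^2$. The model of [1] is $L=1$, with signal-to-multipath ratio $|\gamma|^{-2}$.

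The collection $\xi=(u,\alpha,(v_l,\gamma_l)_l)$ is called a *scene*. We put $\Delta_l=v_l-u$ and $\mathrm{MSE}(\hat u,\xi)=\mathbb E_\xi(\hat u-u)^2$.

Fix sectors $\mathcal U=[-U,U]$ and $\mathcal V=[-V,V]$ with $0<U<V\le1$. The multipath-free fit to $S$ is described by $F(t)=\langle e^{jzt},S\rangle$. The pseudo-true direction $w$ is the smallest maximizer of $|F|$ on $\mathcal V$. Put $\phi=\arg F(w)$ and $b=u-w$. At a nondegenerate interior maximum, Appendix A gives

$$\mathrm{MCRB}=M+b^2,\qquad M=\frac{\sigma^2}{2}\,\frac{|\dot F|^2+E_z|F|^2}{\big(|\dot F|^2+\mathrm{Re}\{F^*\ddot F\}\big)^2}\bigg|_{t=w}.\tag{2}$$

Equation (2) is evaluated at the pseudo-true parameter, as in [2], [5]. The closed form in [1] uses the true parameter instead. The two agree without multipath and when $v=u$, $\gamma=1$.

For worst-case statements, fix $L\ge1$, $\Gamma>0$ and $0<\delta<1$. Let $\mathcal G_L$ be the set of coefficient vectors with

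$$\sum_l|\gamma_l|\le\Gamma,\qquad \Big|1+2\sum_{l\in\mathcal T}\gamma_l\Big|\ge\delta\quad\text{for all }\mathcal T\subseteq\{1,\dots,L\}.\tag{3}$$

The second condition prevents indirect paths from cancelling the direct path. It is automatic if $\Gamma\le(1-\delta)/2$.

Let $\Xi_L$ consist of the scenes with $|\alpha|\ge1$, $\gamma\in\mathcal G_L$, and all directions in $\mathcal U$. No separation between directions is required. Let $\Xi_L^\downarrow$ be the subclass with all $v_l\le u$, as in ground reflection. The minimax MSE is

$$\mathcal R(\Xi)=\inf_{\hat u}\sup_{\xi\in\Xi}\mathrm{MSE}(\hat u,\xi).$$

The attainability results use the following array condition.

**(A)** The receiver contains the $L+2$ positions $x_0,x_0+d,\dots,x_0+(L+1)d$. The transmitter contains two positions $y_0,y_0+d_t$. Moreover, $d,d_t>0$ and $V\max(d,d_t)<\pi$.

## III. Bound Derivation

### A. A bound for every estimator

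The *mirror* $\xi^\sharp$ of a scene is obtained by replacing every direction $t$ by $2w-t$, $\alpha$ by $e^{2j\phi}\alpha^*$, and $\gamma_l$ by $\gamma_l^*$. It has the same path strengths, and its target is at $w-b$. With real $R$ and $I$, the two signals are

$$S=e^{j\phi+jzw}(R+jI),\qquad S^\sharp=e^{j\phi+jzw}(R-jI).\tag{4}$$

Hence only $I$, the quadrature residual of the plane-wave fit, distinguishes them. For $T>0$ define

$$s=\frac{2\|I\|^2}{\sigma^2},\qquad \nu=\frac{2\langle zR,I\rangle}{\sigma^2},\qquad J=\frac{2\|zS\|^2}{\sigma^2}+\frac{\pi^2}{T^2}.$$

With $N$ standard normal, let

$$\eta(s)=e^{-s/2}\,\mathbb E\,\mathrm{sech}(\sqrt s\,N).$$

This function decreases from $1$ to $0$. Let $\mathcal O_T(\xi)$ be the set of scenes obtained from $\xi$ or $\xi^\sharp$ by adding a common $t\in[-T,T]$ to all directions.

**Theorem 1.** For all arrays, every scene of the form (1), every $\sigma,T>0$, and every estimator $\hat u$,

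$$\tfrac12\big[\mathrm{MSE}(\hat u,\xi)+\mathrm{MSE}(\hat u,\xi^\sharp)\big]\ge b^2\eta(s),\tag{5}$$

$$\sup_{\xi'\in\mathcal O_T(\xi)}\mathrm{MSE}(\hat u,\xi')\ \ge\ \mathrm{MB}\triangleq\frac{\big(1-\nu b\,\eta(s)\big)^2}{J-\nu^2\eta(s)}+b^2\eta(s).\tag{6}$$

The mirror bound (6), like (2), has a variance term and a bias term. The factor $\eta(s)$ measures how much of the squared bias is unavoidable.

**Corollary 1.** Assume (A), fix $T$, and let $D=\max_l|\Delta_l|\to0$ along scenes in $\Xi_L$. Then $s=O(|\alpha|^2D^4/\sigma^2)$. If all $\gamma_l$ are real, then $s=O(|\alpha|^2D^6/\sigma^2)$. If also $\sigma\to0$ and $s\to0$, then

$$\mathrm{MB}/\mathrm{MCRB}\to1 .$$

Thus, for closely spaced paths, the MCRB asymptotically constrains every estimator, in the sense of (6), while $1\ll\mathrm{SNR}\ll D^{-4}$. For in-phase or anti-phase paths, the range extends to $D^{-6}$.

### B. The best achievable rate

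Consider the estimator that places a null in direction $t$ on both arrays:

$$\hat u_{\rm N}\in\arg\min_{t\in\mathcal V}\big\|\mathbf P_r^\perp(t)\,Y\,\mathbf P_t^\perp(t)^T\big\|_F .\tag{7}$$

Here $Y$ is read as a matrix, and $\mathbf P_r^\perp(t)$ and $\mathbf P_t^\perp(t)$ project orthogonally to the steering vectors $e^{jxt}$ and $e^{jyt}$. At $t=u$, this operation removes every term of (1). It needs no knowledge of $L$, $\Gamma$, $\delta$ or $\sigma$.

**Theorem 2.** Let $0<\sigma\le1$.

(a) Under (A), $\mathcal R(\Xi_L)\asymp\sigma^{2/(L+2)}$, and $\hat u_{\rm N}$ attains this order.

(b) Under (A), if $L=1$ or $\Gamma<1/2$, then $\mathcal R(\Xi_L^\downarrow)\asymp\sigma^{2/(L+1)}$.

(c) If the two arrays together occupy at most $L+1$ distinct positions, then $\mathcal R(\Xi_L)\gtrsim1$.

For example, take a uniform receive array that contains the transmit positions, with $M_t\ge2$ and $V\max(d,d_t)<\pi$. By (a) and (c), the worst-case error floor can be removed if and only if $L\le M_r-2$.

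### C. Exact result for one reflector

Let $L=1$. Choose a fit $\hat\xi\in\Xi_1$ with

$$\|Y-\hat S\|\le\inf_{\xi'\in\Xi_1}\|Y-S'\|+\sigma .\tag{8}$$

The first such element of a fixed countable dense set is a measurable choice. Hats denote the quantities of $\hat\xi$. If the mirror of $\hat\xi$ has its directions in $\mathcal V$, set

$$\tilde u=\hat w+\hat b\tanh\hat\Lambda,\qquad \hat\Lambda=\frac{\|Y-\hat S^\sharp\|^2-\|Y-\hat S\|^2}{2\sigma^2}.\tag{9}$$

Otherwise set $\tilde u=\hat u$.

Let $\mathcal B(\xi)=b^2\eta(s)$ if $\xi^\sharp$ has its directions in $\mathcal V$, and $\mathcal B(\xi)=0$ otherwise. Let $\Pi$ project orthogonally to $1$ and $z$. For real $\gamma\ne0$ define

$$q(\gamma)=\frac{|1+2\gamma|}{6\gamma^2}\,\Big\|\Pi\big[(1+\gamma)(x^3+y^3)-3\gamma\,xyz\big]\Big\| .\tag{10}$$

Let $q_*$ be the minimum of $q$ over the real nonzero $\gamma\in\mathcal G_1$, and let $\eta_*=\max_{s>0}s^{1/3}\eta(s)\approx0.52$.

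**Theorem 3.** Assume (A) with $L=1$. As $\sigma\to0$,

$$\sup_{\xi\in\Xi_1}\big|\mathrm{MSE}(\tilde u,\xi)-\mathcal B(\xi)\big|=o(\sigma^{2/3}).\tag{11}$$

If each array is also symmetric about the origin, then $q_*>0$, the estimator $\tilde u$ is asymptotically minimax, and

$$\mathcal R(\Xi_1)=\big(\eta_*+o(1)\big)\Big(\frac{\sigma^2}{2q_*^2}\Big)^{1/3}.\tag{12}$$

## IV. Numerical Bound Evaluation

Consider the array of [1], with $x\in\{\pm\pi/2,\pm3\pi/2\}$ and $y\in\{0,\pm4\pi\}$. Condition (A) holds for $L\le2$ and $V<1/4$. Take the first scene studied there: $\theta=0$, $\psi=0.5^\circ$ and $\gamma=1$. The values below are computed to leading order in $\Delta$, using Appendix D.

The bias is $|b|\approx\Delta/3$, or $0.167^\circ$. The mirror scene has its target at $0.333^\circ$ and its reflector at $-0.167^\circ$. Equation (10) gives $q(1)\approx1.01\times10^3$, so

$$s\approx2q(1)^2b^6\,\mathrm{SNR}\approx1.2\times10^{-9}\,\mathrm{SNR}.$$

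Since $\eta(0.1)\approx0.91$, every estimator has a root-MSE of at least about $0.95|b|$ at one of the two scenes, up to an integrated SNR of about 79 dB. The floor is nevertheless not permanent: by Theorem 2, the MSE of (7) tends to zero at both scenes.

## V. Discussion

No positive bound at a single scene can hold for every estimator, because a constant estimator has zero error at one direction. Some comparison between scenes is therefore needed once unbiasedness is dropped. Theorem 1 compares scenes with identical path strengths and spreads. It is physically relevant when those scenes are admissible. If the side of the reflectors is known, the mirror is excluded, and Theorem 2(b) quantifies the gain.

The proof of Theorem 1 applies to any sum of plane waves, including double-bounce paths. Theorems 2 and 3 rely on the single-bounce model (1) and on a known range-Doppler cell. The optimality of (7) is a worst-case statement about the order of the MSE. It does not imply efficiency in the absence of multipath. The exact constant for $L\ge2$ is not determined here.

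## VI. Conclusion

The multipath MCRB was extended to a bound for all estimators, in which the squared bias is weighted by the difficulty of distinguishing a scene from its mirror. Under (3) and (A), the minimax MSE with $L$ single-bounce reflectors has order $\mathrm{SNR}^{-1/(L+2)}$. For one reflector and symmetric arrays, the constant is explicit, and $q_*$ can serve as an array design criterion.

## Appendix A: The MCRB and Proof of Theorem 1

*Formula (2).* In this Gaussian model, the sandwich matrix is the covariance of the first-order change of the pseudo-true parameter when $S$ is perturbed by $W$. This follows by differentiating the least-squares normal equations.

The direction $w$ solves $\mathrm{Re}\{F^*\dot F\}=0$. Its first-order change is therefore

$$-\frac{\mathrm{Re}\{n_0^*\dot F+F^*n_1\}}{|\dot F|^2+\mathrm{Re}\{F^*\ddot F\}},$$

where $n_0=\langle e^{jzw},W\rangle$ and $n_1=\langle jze^{jzw},W\rangle$. Since $\langle1,z\rangle=0$, these variables are independent, with variances $\sigma^2$ and $\sigma^2E_z$. This gives (2).

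*Two scenes.* Index two equiprobable scenes by $\chi=\pm1$. Suppose that their targets differ by $h$ and their signals are at distance $\varepsilon$. Given $\chi$, half the log-likelihood ratio is $\Lambda\sim\mathcal N(\chi s_0,s_0)$, with $s_0=\varepsilon^2/(2\sigma^2)$. Then $\mathbb E[\chi\mid Y]=\tanh\Lambda$, and

$$\mathbb E(\chi-\tanh\Lambda)^2=\mathbb E\,\mathrm{sech}^2\Lambda=\eta(s_0).$$

The last equality holds because $\Lambda$ has density $e^{-s_0/2}\cosh\Lambda$ relative to $\mathcal N(0,s_0)$. Consequently,

$$\text{average MSE}\ \ge\ \frac{h^2}4\,\eta\Big(\frac{\varepsilon^2}{2\sigma^2}\Big).\tag{13}$$

Taking $h=2b$ and $\varepsilon=2\|I\|$ proves (5).

*Proof of (6).* Let $\chi=\pm1$ be uniform. Independently, let $t$ have density $p(t)=T^{-1}\cos^2(\pi t/2T)$ on $[-T,T]$, whose Fisher information is $\pi^2/T^2$. After multiplication by a fixed unimodular function, the data are

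$$Y=e^{jzt}(R+j\chi I+W),$$

and the target is at $w+t+\chi b$. Let $e=\hat u-w-t-\chi b$. We may assume $\mathbb Ee^2<\infty$.

Use the score in $t$ and the posterior residual of $\chi$:

$$g=\frac{\dot p}{p}+\frac2{\sigma^2}\big(\langle zR,\mathrm{Im}W\rangle-\chi\langle zI,\mathrm{Re}W\rangle\big),$$

$$r=\chi-\mathbb E[\chi\mid Y,t]=\chi-\tanh\Lambda,\qquad \Lambda=\frac2{\sigma^2}\langle I,\chi I+\mathrm{Im}W\rangle .$$

Write $\eta=\eta(s)$. Then $\mathbb Eg^2=J$ and $\mathbb Er^2=\eta$. Integration by parts in $t$ gives $\mathbb E[eg]=1$. Since $\hat u-w-t$ is a function of $(Y,t)$, we have $\mathbb E[er]=-b\eta$.

Given $(t,\chi)$, the variables $g$ and $\Lambda$ are jointly Gaussian with covariance $\nu$. Gaussian integration by parts gives

$$\mathbb E[gr]=-\nu\,\mathbb E\,\mathrm{sech}^2\Lambda=-\nu\eta .$$

Hence $g+\nu r$ is orthogonal to $r$. Its second moment is $J-\nu^2\eta\ge\pi^2/T^2$, and $\mathbb E[e(g+\nu r)]=1-\nu b\eta$. Bessel's inequality for these two functions gives $\mathbb Ee^2\ge\mathrm{MB}$. The supremum in (6) is at least this average. ∎

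## Appendix B: Proof of Corollary 1

**Lemma 1.** Assume (A). Consider a sequence $S=c\,e^{jzw_0}Z$ with $c\ne0$, $Z\to1$ and $\mathrm{dist}(w_0,\mathcal U)\to0$. Put $\iota=\|\mathrm{Im}Z\|$. Then, eventually, $I$ is orthogonal to $1$ and $z$, and

$$w-w_0=O(\iota),\qquad \phi-\arg c=O(\iota),\qquad I=|c|\big(\Pi\,\mathrm{Im}Z+o(\iota)\big).$$

*Proof.* The function $|\langle e^{jzt},Z\rangle|^2$ converges to $|\langle e^{jzt},1\rangle|^2$ in $C^2[-2V,2V]$. The limit has a unique maximum at $0$, because the value $1$ requires $e^{jdt}=1$. Its second derivative there is $-2E_z$. Thus $w$ is eventually an interior maximizer, and $w-w_0\to0$.

The derivative of $|\langle e^{jzt},Z\rangle|^2$ at $0$ vanishes for real $Z$, so it is $O(\iota)$. Therefore $w-w_0=O(\iota)$, and then $\phi-\arg c=O(\iota)$. Expanding the phase factor in (4) gives

$$I/|c|=\mathrm{Im}Z-(\phi-\arg c)-z(w-w_0)+o(\iota).$$

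The definition of $\phi$ gives $\langle1,I\rangle=0$, and stationarity at $w$ gives $\langle z,I\rangle=0$. Applying $\Pi$ completes the proof. ∎

For the corollary, take

$$c=\alpha\Big(1+2\sum_l\gamma_l\Big),\qquad m=\frac{\alpha}{c}\sum_l\gamma_l\Delta_l,\qquad w_0=u+\mathrm{Re}\,m .$$

Taylor expansion of (1) gives $Z=1-z\,\mathrm{Im}\,m+O(D^2)$, so $\iota=O(D^2)$. For real $\gamma$, $\mathrm{Im}Z$ is odd in $(\Delta_l)_l$, so $\iota=O(D^3)$. Lemma 1 gives both estimates of $s$.

By Cauchy–Schwarz, $\nu^2\le sJ$. Hence $2|\nu b|/J\le\sqrt s\,(b^2+1/J)$. Substitution in (6) shows that, as $s\to0$,

$$\mathrm{MB}=\big(1+O(\sqrt s)\big)(b^2+1/J).$$

Finally, $(F,\dot F,\ddot F)/c\to(1,0,-E_z)$ at $w$. As $D,\sigma\to0$, both $M$ and $1/J$ are therefore asymptotic to $\sigma^2/(2E_z|c|^2)$. ∎

## Appendix C: Proof of Theorem 2

Let $\mathcal N(t)$ be the subspace of all functions $e^{jxt}f_1(y)+f_2(x)e^{jyt}$. The criterion in (7) is proportional to $\mathrm{dist}(Y,\mathcal N(t))$. Every signal with target $u$ lies in $\mathcal N(u)$.

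**Lemma 2.** Assume (A). If $\gamma\in\mathcal G_L$, all directions of $\xi$ lie in $\mathcal V$, and $u+h\in\mathcal V$, then

$$|\alpha|\,|h|^{L+2}\lesssim\mathrm{dist}\big(S,\mathcal N(u+h)\big).$$

*Proof.* Multiplying by $e^{-jzu}$, we may take $u=0$. Let $h\ne0$ and $\varepsilon=\mathrm{dist}(S,\mathcal N(h))/|\alpha|$. Define

$$A(t)=e^{jx_0t}(e^{jdt}-e^{jdh}),\qquad B(t)=e^{jy_0t}(e^{jd_tt}-e^{jd_th}),\qquad \zeta(t)=e^{jdt}-1 .$$

On the shifted sector, (A) gives $|A(t)|\asymp|B(t)|\asymp|t-h|$ and $|\zeta(t)|\asymp|t|$. Put

$$\zeta_l=\zeta(\Delta_l),\qquad \mu_l=\gamma_l\frac{A(\Delta_l)}{A(0)},\qquad p_k=\sum_l\mu_l\zeta_l^k .$$

For $0\le k\le L$, there is a linear combination of the data entries, with bounded weights, that maps $e^{j(xt+yt')}$ to $A(t)\zeta(t)^kB(t')$. It uses only the elements in (A), and it vanishes on $\mathcal N(h)$. Apply it to $S$ and divide by $\alpha A(0)B(0)$. For $k\ge1$ this gives

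$$p_k=O(\varepsilon/h^2),\qquad 1\le k\le L.\tag{14}$$

For $k=0$ it gives

$$1+2p_0+\sum_l\mu_lG(\Delta_l)=O(\varepsilon/h^2),\qquad G(t)=\frac{B(t)A(0)}{A(t)B(0)}-1 .$$

The singularity of $G$ at $h$ is removable. By (A), $G$ is holomorphic and uniformly bounded on a complex neighborhood of the sector of fixed width, on which $\zeta$ is injective.

By Cauchy's formula, the divided differences of $G$ as a function of $\zeta$, up to order $L$, are uniformly bounded. Its interpolating polynomial at $0,\zeta_1,\dots,\zeta_L$, with multiplicities, therefore has bounded coefficients. Its constant term is $G(0)=0$. By (14), $\sum_l\mu_lG(\Delta_l)=O(\varepsilon/h^2)$, and so

$$1+2p_0=O(\varepsilon/h^2).\tag{15}$$

Let $0<\lambda<1$. One of the $L+1$ intervals $(\lambda^{i+1}|h|,\lambda^i|h|]$, $0\le i\le L$, contains no $|\Delta_l|$. Write it as $(\lambda\varrho,\varrho]$. Let $\mathcal T=\{l:|\Delta_l|\le\lambda\varrho\}$ and $L'=L-|\mathcal T|$.

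The polynomial $P(\zeta)=\prod_{l\notin\mathcal T}(1-\zeta/\zeta_l)$ has constant term $1$ and coefficients $O(\varrho^{-L'})$. By (14),

$$\sum_l\mu_lP(\zeta_l)=p_0+O(\varepsilon h^{-2}\varrho^{-L'}).$$

Only $l\in\mathcal T$ contribute on the left. For these indices, both $A(\Delta_l)/A(0)$ and $P(\zeta_l)$ equal $1+O(\lambda)$. Combining this with (3) and (15) gives

$$\delta\le\Big|1+2\sum_{l\in\mathcal T}\gamma_l\Big|\le C\lambda+C\varepsilon h^{-2}(\lambda^L|h|)^{-L'},$$

where $C\ge1$ does not depend on $\lambda$. Fixing $\lambda=\delta/(2C)$ yields

$$|h|^{L'+2}\lesssim\varepsilon .\tag{16}$$

Since $L'\le L$ and $h$ is bounded, the lemma follows. ∎

*Upper bound in (a).* We have $\mathrm{dist}(Y,\mathcal N(\hat u_{\rm N}))\le\|W\|$, so $\mathrm{dist}(S,\mathcal N(\hat u_{\rm N}))\le2\|W\|$. Lemma 2 gives $|\hat u_{\rm N}-u|\lesssim\|W\|^{1/(L+2)}$. Square and take expectations.

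*Upper bound in (b).* It suffices to prove

$$|h|^{L+1}\lesssim\|S-S'\|,\qquad h=u'-u,\quad \xi,\xi'\in\Xi_L^\downarrow .\tag{17}$$

Indeed, the fit (8) taken over $\Xi_L^\downarrow$ satisfies $\|\hat S-S\|\le2\|W\|+\sigma$, so (17) gives the stated rate.

Suppose that $\|S-S'\|=o(|h|^{L+1})$ along a sequence. Lemma 2 gives $h\to0$. By (14) and (15), $p_0\to-1/2$ and $p_k=o(|h|^{L-1})$ for $1\le k\le L$. Eventually every $|\Delta_l|$ exceeds $\lambda^{L+1}|h|$, since otherwise (16) would hold with $L'\le L-1$.

Let $e_i$ be the elementary symmetric polynomials in $\zeta_1,\dots,\zeta_L$. Then

$$0=\sum_l\mu_l\prod_k(\zeta_k-\zeta_l)=\sum_{i=0}^L(-1)^ip_ie_{L-i}.$$

Since $|e_{L-i}|\lesssim|e_L||h|^{-i}$, the terms with $0<i<L$ are $o(|e_L|)$. Thus $(-1)^Lp_L=(\tfrac12+o(1))e_L$. It follows that $e_L=o(|h|^{L-1})$, which forces every $\zeta_l\to0$. Hence

$$\Delta_l\to0,\qquad p_L=(\tfrac12+o(1))\prod_l(-jd\Delta_l),\qquad |p_L|\gtrsim|h|^L .$$

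The same conclusions hold for the primed quantities, defined with the scenes exchanged. In particular, $A'$ is $A$ with $-h$ in place of $h$.

Take $u=0$. Apply the receive pattern $A\zeta^L$ with the single transmitter $y_0$. Its value on $S$ is $\alpha A(0)p_L$. To evaluate it on $S'$, use

$$A(h+t)\zeta(h+t)=e^{j(x_0+2d)h}A'(t)\zeta(t),\qquad \zeta(h+t)=e^{jdh}\zeta(t)+\zeta(h).$$

The moments $p'_k$ with $1\le k<L$ contribute $o(|h|^L)=o(|p_L'|)$. The value on $S'$ is therefore $\alpha'A'(0)p'_L(1+o(1))$.

The two values differ by $o(|h|^{L+1})$, and $A'(0)/A(0)\to-1$. Hence $\alpha p_L/(\alpha'p'_L)\to-1$. Also, all directions merge and $S-S'\to0$, so the ratio of $\alpha(1+2\sum\gamma_l)$ to $\alpha'(1+2\sum\gamma'_l)$ tends to $1$. Together these give

$$\frac{\prod_l\Delta_l}{\prod_l\Delta'_l}\cdot\frac{1+2\sum_l\gamma'_l}{1+2\sum_l\gamma_l}\to-1 .\tag{18}$$

The first factor is positive. If $\Gamma<1/2$, the argument of the second factor is at most $2\arcsin(2\Gamma)<\pi$ in modulus, which contradicts (18).

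If $L=1$, then $p_0\to-1/2$ gives $2\gamma(\Delta-h)=h+o(h)$. Hence $\Delta/(1+2\gamma)=\Delta-h+o(h)$. Likewise, $\Delta'/(1+2\gamma')=\Delta'+h+o(h)$. Now (18) implies $\Delta+\Delta'=o(|\Delta|+|\Delta'|)$, which is impossible for two negative numbers. This proves (17).

*Lower bounds in (a) and (b).* Take $h>0$. Let $a_l$ be the Lagrange weights for evaluation at $h$ from the nodes $v_0=0,v_1,\dots,v_L$. Let $a'_l$ be the weights for evaluation at $0$ from the nodes $v'_0=h,v'_1,\dots,v'_L$. Define one scene by $u=0$, $\alpha=2a_0$ and $\gamma_l=a_l/(2a_0)$. Define the other in the same way with $u'=h$. Then

$$S=f(x)+f(y),\qquad S'=e^{jyh}\tilde f(x)+e^{jxh}\tilde f(y),$$

where $f(p)=\sum_la_le^{jpv_l}$ and $\tilde f(p)=\sum_la'_le^{jpv'_l}$. If all nodes are $O(h)$, the interpolation remainder formula gives

$$f(p)=e^{jph}-\frac{(jp)^{L+1}}{(L+1)!}\prod_{l=0}^L(h-v_l)+O(h^{L+2}),$$

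$$\tilde f(p)=1-\frac{(jp)^{L+1}}{(L+1)!}\prod_{l=0}^L(-v'_l)+O(h^{L+2}).$$

For (a), choose $v_l=(1+lK)h$ for $l\ge1$, $v'_1=-Kh$, and $v'_l=lKh$ for $l\ge2$. The two products are equal, so $\|S-S'\|=O(h^{L+2})$. For (b), choose $v_l=v'_l=-lKh$ for $l\ge1$. Both scenes are then one-sided, and $\|S-S'\|=O(h^{L+1})$.

In both cases the weights do not depend on $h$. As $K\to\infty$, we have $a_0,a'_0\to1$, and all other weights are $O(1/K)$. Fix $K$ so large that $|\alpha|,|\alpha'|\ge1$ and (3) holds. Take $h$ to be a small constant times $\sigma^{1/(L+2)}$ or $\sigma^{1/(L+1)}$, respectively. Inequality (13) gives the lower bounds.

*Part (c).* Let there be $n\le L+1$ distinct positions $p$. The functions $v\mapsto e^{jpv}$ are linearly independent on every interval. We can therefore choose $v_0=0,v_1,\dots,v_{n-1}$ in the interior of $\mathcal U$ so that the matrix $[e^{jpv_l}]$ is invertible.

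Let $a(h)$ solve $\sum_la_l(h)e^{jpv_l}=e^{jph}$ at all positions. Then $a(h)\to(1,0,\dots,0)$ as $h\to0$. Form one scene from the nodes $v_l$ and weights $a(h)$. Form another from the nodes $v_l+h$ and weights $a(-h)$. Unused reflectors receive zero coefficients.

For a small fixed $h>0$, both scenes belong to $\Xi_L$, and both have the signal $e^{jxh}+e^{jyh}$. By (13), $\mathcal R(\Xi_L)\ge h^2/4$. ∎

## Appendix D: Proof of Theorem 3

Put $\tau=\sigma^{1/3}$. For a one-reflector scene let

$$c=\alpha(1+2\gamma),\qquad \kappa=\frac{\gamma}{1+2\gamma},\qquad m=\kappa\Delta .$$

By (3), $\kappa$ is bounded. We have $S=ce^{jzu}[1+\kappa(e^{jx\Delta}-1)+\kappa(e^{jy\Delta}-1)]$. Expanding the logarithm for small $\Delta$ gives

$$S=c\exp\Big\{jz(u+m)-\tfrac12\big[m\Delta(x^2+y^2)-m^2z^2\big]-\tfrac j6\Delta^3\Theta_\kappa+O(\Delta^4)\Big\},\tag{19}$$

$$\Theta_\kappa=\kappa(1-2\kappa)\big[(1-\kappa)(x^3+y^3)-3\kappa\,xyz\big].$$

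Call a sequence of scenes, with $\sigma\to0$, *critical* if

$$|\alpha|+\frac{|\Delta|}{\tau}+\frac{\tau}{|m|}+\frac{|\mathrm{Im}\,m|}{\tau^2}\quad\text{is bounded.}\tag{20}$$

For such a sequence, $|m|\asymp|\Delta|\asymp\tau$, $|\kappa|\asymp1$ and $\mathrm{Im}\,\kappa=O(\tau)$. In this appendix, constants in sequential estimates may depend on the sequence.

**Lemma 3.** Let $\xi,\xi'$ be sequences of scenes with $|\alpha|,|\alpha'|\ge1$, $\gamma,\gamma'\in\mathcal G_1$, directions in $\mathcal V$, and $\|S-S'\|=O(\sigma)$. Put $h=u'-u$.

(i) If $|h|\gtrsim\tau$, both sequences are critical.

(ii) If $\xi$ is critical, so is $\xi'$. Moreover, with a sign that may vary along the sequence,

$$c'=c+O(\sigma),\quad u'+m'=u+m+O(\sigma),\quad \kappa'=\kappa+O(\tau),\quad \Delta'=\pm\Delta+O(\tau^2).$$

*Proof.* Lemma 2 gives $|\alpha||h|^3=O(\sigma)$ and $|\alpha'||h|^3=O(\sigma)$. In particular, $h=O(\tau)$.

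Suppose first that $\Delta,\Delta'=O(\tau)$. The entries of both signals are bounded away from zero, so $S/S'=1+O(\sigma)$. The functions $1,z,x^2+y^2,z^2$ are linearly independent on the array. Indeed, only the last contains $xy$, and $1,x,x^2$ are independent on three receivers. Taking logarithms in (19) and comparing coefficients gives

$$\frac{c'}c-1,\quad u'+m'-u-m,\quad m'\Delta'-m\Delta,\quad m'^2-m^2\quad\text{are all }O(\sigma).\tag{21}$$

In case (i), $|h|\asymp\tau$ and $\alpha,\alpha'=O(1)$. Equations (14) and (15) give $\mu_1\to-1/2$ and $\mu_1\zeta(\Delta)=O(\tau)$. Thus $\Delta=O(\tau)$, and likewise $\Delta'=O(\tau)$. By (21), $m-m'=h+O(\sigma)$, and hence $m+m'=O(\tau^2)$. So $m$ and $-m'$ both equal $h/2+O(\tau^2)$, which proves (i).

In case (ii), we first show $\Delta'=O(\tau)$. On the indices where $|h|>|m|/2$, this follows from (i). On the other indices, shift so that $u'=0$, and take successive differences along the equispaced receivers. The first and second differences of $S'$ are

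$$c'\kappa'e^{jx_0\Delta'}\zeta(\Delta')\qquad\text{and}\qquad c'\kappa'e^{jx_0\Delta'}\zeta(\Delta')^2 .$$

By (19), those of $S$ are $jcd(m-h)+O(\tau^2)$, which has order $\tau$, and $O(\tau^2)$. The differences of $S$ and $S'$ agree up to $O(\sigma)$. Their ratio therefore gives $\zeta(\Delta')=O(\tau)$.

Now (21) applies. The identities $\kappa=m^2/(m\Delta)$ and $\Delta^2=m\Delta/\kappa$ give the remaining estimates, and $\xi'$ is critical. ∎

For a critical sequence in $\Xi_1$, apply Lemma 1 to (19) with $w_0=u+\mathrm{Re}\,m$. Writing $\kappa_r=\mathrm{Re}\,\kappa$, we obtain

$$b=-\mathrm{Re}\,m+O(\sigma),\qquad \phi=\arg c+O(\sigma),\qquad I=|c|\,\Pi H+o(\sigma),\tag{22}$$

$$H=-\tfrac12\Delta\,(\mathrm{Im}\,m)\big(x^2+y^2-2\kappa_rz^2\big)-\tfrac16\Delta^3\Theta_{\kappa_r}=O(\sigma).$$

*Domination.* Represent the noise as $W=\sigma e^{j\phi+jzw}W_0$. The law of $W_0$ depends on neither $\sigma$ nor the scene. Put $\rho=\|W\|+\sigma$. By (8), $\|Y-\hat S\|\le\rho$ and $\|\hat S-S\|\le2\rho$. Lemma 2 gives $|\hat u-u|\lesssim\rho^{1/3}$.

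When (9) is used, let $\hat D=\|\hat S-\hat S^\sharp\|$. Lemma 2 gives $|\hat b|\lesssim\hat D^{1/3}$, and expanding the square gives $2\sigma^2\hat\Lambda\ge\hat D^2-2\hat D\rho$. Since $1-\tanh\Lambda\le2\min(1,e^{-2\Lambda})$,

$$|\tilde u-\hat u|\lesssim\begin{cases}\rho^{1/3},&\hat D\le4\rho,\\ \hat D^{1/3}e^{-\hat D^2/(2\sigma^2)},&\hat D>4\rho.\end{cases}\tag{23}$$

Thus $|\tilde u-u|/\tau\lesssim(1+\|W_0\|)^{1/3}$, uniformly over $\Xi_1$.

To prove (11), take any sequence in $\Xi_1$ with $\sigma\to0$. After passing to a subsequence, the expression in (20) either tends to infinity or is bounded. Fix $W_0$, so that $\|\hat S-S\|=O(\sigma)$. By dominated convergence, it suffices to analyze the error for each such $W_0$.

*Case 1: no subsequence is critical.* Lemma 3(i) gives $\hat u-u=o(\tau)$. By Lemma 3(ii), no subsequence of $\hat\xi$ is critical either.

Consider the indices where (9) is used. On a subsequence with $\hat D=O(\sigma)$, Lemma 3(i), applied to $\hat\xi$ and its mirror, gives $\hat b=o(\tau)$. On a subsequence with $\hat D/\sigma\to\infty$, (23) gives $\tilde u-\hat u=o(\tau)$. Hence $\tilde u-u=o(\tau)$, and the MSE is $o(\tau^2)$.

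The same dichotomy for $\xi$ and $\xi^\sharp$, together with $\eta(s)\le e^{-s/2}$, gives $\mathcal B(\xi)=o(\tau^2)$.

*Case 2: the sequence is critical.* Then $\hat\xi$ is critical too, and both mirrors eventually lie in $\mathcal V$. Lemma 3(ii) and (22) give

$$\hat w=w+O(\sigma),\quad \hat\phi=\phi+O(\sigma),\quad \hat b=\pm b+o(\tau),\quad \hat I=\pm I+o(\sigma),$$

with the same sign in the last two relations. By (4),

$$\hat\Lambda=\frac2{\sigma^2}\big\langle\hat I,\mathrm{Im}\{Ye^{-j\hat\phi-jz\hat w}\}\big\rangle .$$

Since $R=|c|+o(1)$, the second argument equals

$$I+\sigma\,\mathrm{Im}W_0-|c|\big[(\hat\phi-\phi)+z(\hat w-w)\big]+o(\sigma).$$

The bracketed term is orthogonal to $\hat I$ by Lemma 1. Therefore $\hat\Lambda=\pm\Lambda+o(1)$, where

$$\Lambda=\frac2{\sigma^2}\langle I,I+\sigma\,\mathrm{Im}W_0\rangle\sim\mathcal N(s,s).$$

The signs cancel in (9), so $\tilde u-u=b(\tanh\Lambda-1)+o(\tau)$. By Appendix A and dominated convergence, the MSE is $b^2\eta(s)+o(\tau^2)$. This proves (11).

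*The constant.* Take the divided difference of order two in $x$ and order one in $y$. It annihilates $1$, $z$ and $x^3+y^3$, and it maps $xyz$ to $1$. Hence $q(\gamma)\gtrsim|1+2\gamma|/|\gamma|$. By (3), $q_*$ is attained and positive.

By Case 1, only critical sequences contribute to $\sup\mathcal B$ at order $\tau^2$. Along a subsequence of such a sequence, $\gamma$ converges to a real nonzero $\gamma_0\in\mathcal G_1$.

For symmetric arrays, functions that are even and odd under $(x,y)\mapsto(-x,-y)$ are orthogonal, and $\Pi$ preserves parity. The first term of $H$ is even and the second is odd. Thus (22) gives

$$\|I\|\ge\tfrac16|c|\,|\Delta|^3\,\|\Pi\Theta_{\kappa_r}\|+o(\sigma)=|\alpha|\,q(\gamma_0)\,|b|^3+o(\sigma),\tag{24}$$

with equality when $\gamma$ is real. Since $|\alpha|\ge1$ and $|b|\asymp\tau$,

$$b^2\eta(s)\le(1+o(1))\Big(\frac{\sigma^2}{2q_*^2}\Big)^{1/3}s^{1/3}\eta(s).$$

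Together with (11), this proves the upper bound in (12).

For the lower bound, take $u=0$, $\alpha=1$, and a real $\gamma$ that attains $q_*$. Take $\Delta=\Delta_0\tau$. By equality in (24), $\Delta_0$ can be chosen so that $s$ converges to a maximizer of $s^{1/3}\eta(s)$. For small $\sigma$, this scene and its mirror belong to $\Xi_1$. Inequality (5) then gives the matching lower bound. ∎
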